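# Fixpoint Semantics of Pre-Mappable Extrema and Comparison Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaniolo et al. (2017) showed that a pre-mappable extrema or comparison constraint can be moved into positive recursive Datalog rules. If the constrained iteration stops, it returns the answer of the original stratified program, and that answer is a minimal fixpoint. We obtain both conclusions from one short argument. Given a fixpoint of the constrained rules that consists of derivable atoms, we take the union of all sets of derivable atoms that the constraint reduces to it. A single use of pre-mappability shows that this union is a model, and hence the least model. The argument does not compare two iterations, pass to a limit, or order the aggregated results in a lattice.

**Keywords:** Datalog, Pre-Mappability, Least Models, Extrema.

## 1 Introduction

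Many recursive queries ask for a small part of a large relation. A shortest-path query, for instance, defines all path lengths and retains the least one for each node. Discarding the other lengths during the recursion can turn an infinite computation into a finite one. It also makes the rules non-monotonic, so the usual least-fixpoint theory no longer certifies the result.

Zaniolo et al. (2017) justified this optimization for constraints that are *pre-mappable* (PreM). Their main result, Theorem 1 of that paper, says that the constrained iteration, if it stops, returns the intended answer. The proof matches the constrained and unconstrained iterations by induction. It then writes the least model as the union of a tail of the unconstrained iteration, moves the constraint inside this infinite union, and applies idempotence. Their Theorem 2, on minimality, uses a second induction and a second passage to the limit. A related result of Vandenbroucke et al. (2016) relies instead on a lattice of aggregated answers, a Galois connection and a fixpoint fusion theorem.

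This paper gives a proof without these steps. We use only two facts about the computed result: it is a fixpoint of the constrained rules, and its atoms are derivable from the original rules. These facts determine it uniquely, which yields correctness and minimality together. The only outside result needed is the least-model semantics of Horn clauses.

Section 2 describes the constraints and the one property of them that we use. Section 3 contains the proof, and Section 4 checks that it covers the original theorem in full. Earlier work, including the origins of our ingredients, is discussed in Section 5, and Section 6 concludes. The appendix shows that two hypotheses cannot be dropped.

## 2 Constraints and Unions

We begin with a small program that shows the difficulty.

**Example 1 (Distances in a graph with a loop).** Costs range over the natural numbers.

```
arc(a,b,1).   arc(b,b,1).
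(r1) path(Y,D)  ← arc(a,Y,D).
(r2) path(Y,D)  ← path(X,Dx), arc(X,Y,W), D = Dx+W.
(r3) spath(Y,D) ← path(Y,D), is_min((Y),(D)).
```

Rules `r1` and `r2` derive `path(b,k)` for every $k\ge1$, so their iteration never stops. Rule `r3` retains only the cost 1. If the minimum is taken after every step, the iteration stops at `{path(b,1)}`. We must explain why the finite computation agrees with the infinite one.

An *interpretation* is a set of ground atoms, possibly infinite. A *constraint* is a mapping $\gamma$ on interpretations with $\gamma(I)\subseteq I$. Extrema and comparison constraints have the form

$$\gamma(I)=\{a\in I : \text{there is no } b\in I \text{ with } b\prec a\},\tag{1}$$

where $\prec$ is a fixed binary relation on atoms, read "$b$ eliminates $a$".

- For **min** (resp. **max**), $b\prec a$ when the two atoms have the constrained predicate and the same group-by values, and $b$ has smaller (resp. larger) cost. This is the usual definition of extrema by negation.
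- For a **comparison**, such as an upper or lower bound, $a\prec a$ exactly when $a$ fails the test. No other pairs are related.
- For a **conjunction** of such constraints, on the same or different predicates, take the union of their relations. If an extremum ranges only over atoms that pass a comparison, require in the extremum's relation that $b$ passes it.

We assume neither transitivity nor well-foundedness of $\prec$.

**Definition 1 (Union-stable constraints).** A constraint $\gamma$ is *union-stable* if, whenever $\gamma(I)=J$ for every $I$ in a nonempty family $\mathcal F$ of interpretations, also $\gamma(\bigcup\mathcal F)=J$.

**Proposition 1.** Every constraint of the form (1) is union-stable.

*Proof.* An atom of $J$ lies in every member of $\mathcal F$ and is eliminated in none, so it survives in the union. Conversely, an atom that survives in the union lies in some member and survives there, so it belongs to $J$. ∎

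## 3 Fixpoints and Least Models

Let $T$ be the Immediate Consequence Operator (ICO) of positive rules defining one recursive predicate or several mutually recursive ones. Database predicates, built-ins and lower strata are held fixed. Write $T^{\uparrow k}$ for the $k$-fold application of $T$, and put

$$L=T^{\uparrow\omega}(\emptyset)=\bigcup_{k\ge0}T^{\uparrow k}(\emptyset).$$

The operator $T$ is monotonic, $T(L)=L$, and $L$ is the least model of the rules (van Emden and Kowalski 1976). Thus, for every interpretation $I$:

- **(A)** If $I\subseteq L$, then $T(I)\subseteq L$.
- **(B)** If $T(I)\subseteq I$, then $L\subseteq I$.

Moving a constraint $\gamma$ into the recursion replaces $T$ by the constrained operator $T_\gamma(I)=\gamma(T(I))$.

**Definition 2 (PreM; Zaniolo et al. 2017).** A constraint $\gamma$ is *PreM* to $T$ if $\gamma(T(I))=\gamma(T(\gamma(I)))$ for all interpretations $I$.

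**Theorem 1.** Let $T$ be the ICO of positive rules with least model $L$, and let $\gamma$ be a union-stable constraint that is PreM to $T$. If $J\subseteq L$ and $T_\gamma(J)=J$, then $J=\gamma(L)$.

*Proof.* Let

$$\mathcal F=\{I\subseteq L:\gamma(I)=J\},\qquad U=\bigcup\mathcal F.$$

The family is nonempty, since it contains $T(J)$ by (A). Hence $\gamma(U)=J$ by union-stability, and PreM gives

$$\gamma(T(U))=\gamma(T(\gamma(U)))=\gamma(T(J))=J.$$

Also $T(U)\subseteq L$ by (A). So $T(U)\in\mathcal F$, and therefore $T(U)\subseteq U$. By (B), $U=L$, whence $\gamma(L)=J$. ∎

The two theorems of Zaniolo et al. now follow together.

**Theorem 2.** Let $T$ be the ICO of positive rules. Let $\gamma$ be an extrema or comparison constraint, a conjunction of these, or any other union-stable constraint. Suppose that $\gamma$ is PreM to $T$ and that $T_\gamma^{\uparrow n+1}(\emptyset)=T_\gamma^{\uparrow n}(\emptyset)$. Then

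$$T_\gamma^{\uparrow n}(\emptyset)=\gamma(T^{\uparrow\omega}(\emptyset)),$$

and this set is a minimal fixpoint of $T_\gamma$ under set containment.

*Proof.* By (A), $T_\gamma$ maps subsets of $L$ to subsets of $L$, so $T_\gamma^{\uparrow n}(\emptyset)\subseteq L$. By Theorem 1, this fixpoint and every fixpoint contained in it equal $\gamma(L)$. ∎

Theorem 1 itself assumes nothing about termination. As Zaniolo et al. observed, PreM also gives $T_\gamma(\gamma(L))=\gamma(T(L))=\gamma(L)$. Under the hypotheses of Theorem 1, $\gamma(L)$ is therefore the unique fixpoint of $T_\gamma$ inside $L$.

## 4 Scope of the Result

The proof is complete. This section compares its hypotheses with those of the original theorem and its proof.

### 4.1 The Stopping Condition

Theorem 1 of Zaniolo et al. (2017) is printed with the condition $T^{\uparrow n+1}(\emptyset)=T^{\uparrow n}(\emptyset)$, without the subscript $\gamma$. Its proof, the text introducing it, and their Theorem 2 all use the condition on $T_\gamma$ that we adopted. Only the latter covers Example 1.

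The printed version is the easy case, and a known argument settles it for every PreM constraint. PreM says that $\gamma\circ T=T_\gamma\circ\gamma$. Since $\gamma(\emptyset)=\emptyset$, applying this identity $k$ times gives

$$\gamma(T^{\uparrow k}(\emptyset))=T_\gamma^{\uparrow k}(\emptyset).$$

Under the printed condition $L=T^{\uparrow n}(\emptyset)$, so $k=n$ gives the conclusion. Taking $k=n+1$ as well shows that the printed condition implies ours.

### 4.2 From Pre-Aggregation to Union-Stability

The original proof assumes that its constraints are also "PreM to union", and applies this property to a countably infinite family:

$$\gamma\Big(\bigcup_j S_j\Big)=\gamma\Big(\bigcup_j\gamma(S_j)\Big).\tag{2}$$

One may therefore read the original theorem as a statement about all constraints satisfying (2). That reading is covered too.

**Proposition 2.** Over a countable Herbrand base, a constraint satisfying (2) for all nonempty finite or countable families is union-stable.

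*Proof.* A one-member family in (2) gives $\gamma\circ\gamma=\gamma$. If $\gamma(S_j)=J$ for all $j$, then (2) gives $\gamma(\bigcup_jS_j)=\gamma(J)=J$. Over a countable base, every nonempty family has a nonempty finite or countable subfamily with the same union. ∎

Union-stability is strictly weaker than (2). The min constraint on integers is union-stable by Proposition 1. Yet for $S_1=\{p(d):d\le0\}$ and $S_2=\{p(1)\}$, the two sides of (2) are $\emptyset$ and $\{p(1)\}$.

### 4.3 PreM on Finite Interpretations

We applied PreM to a set $U$ that may be infinite, as Definition 2 permits. The original proof applies it only to the iterates of $T$, which are often finite. The difference can matter. If Example 1 is read over all integers, the PreM equation holds for finite interpretations but fails for $\{\mathtt{path}(\mathtt b,d):d\le0\}$. Our argument adapts to this case.

**Proposition 3.** If $T$ maps finite interpretations to finite ones, then Theorem 2 remains true when the PreM equation is assumed only for finite interpretations.

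*Proof.* The set $T_\gamma^{\uparrow n}(\emptyset)$ is finite, so it suffices to prove Theorem 1 for finite $J$. Keep only the finite members of $\mathcal F$, and let $U$ be their union. The family still contains $T(J)$, so $\gamma(U)=J$. It is closed under binary unions by union-stability, and under $T$ by PreM and (A).

If the body of a ground rule holds in $U$, then, being finite, it holds in a single member $I$. Its head then lies in $T(I)\subseteq U$. Hence $T(U)\subseteq U$, and $U=L$ by (B). ∎

## 5 Related Work

The PreM property and the conclusions of Theorem 2 are due to Zaniolo et al. (2017). Wang et al. (2022) generalized PreM to the FGH-rule, whose proof is the step-by-step commutation recalled in Section 4.1. That rule compares two programs after equally many steps. Commutation alone does not identify the result with $\gamma(L)$ when the unconstrained iteration is infinite, as Example 3 in the appendix shows. Hanisch and Krötzsch (2026) justify the pushing of filters by reasoning directly about least models. Filters test atoms one at a time and, unlike extrema, are monotonic.

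The closest earlier argument is *fixpoint fusion*, which transfers least fixpoints along a Galois connection (Cousot and Cousot 1979). Vandenbroucke et al. (2016) used it to prove answer subsumption sound under their equation (5), a counterpart of PreM. They embed answers in a complete lattice of tables, obtain an upper adjoint of aggregation, show that the aggregated operator is monotonic, and invoke the fusion theorem. Their framework also handles joins that create new values, which we do not consider. Adámek et al. (2021, Lemma 2.7) prove a transfer result without iteration, using Pataraia induction and a strict continuous map between directed-complete orders.

Our proof is indebted to this line of work. The set $U$ plays the part of the upper adjoint evaluated at $J$, and showing $T(U)\subseteq U$ corresponds to the central step of the usual proof of fusion. Taking the join of a family and showing that its image belongs to the family goes back to Tarski (1955). The simplification comes from defining $U$ by the *equation* $\gamma(I)=J$ among subsets of $L$, where fusion uses an inequality between aggregated values. There is then no order on those values to define or complete, and no monotonicity of $T_\gamma$ to establish.

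The notions of Section 2 are also known. Formula (1) is the winnow operator of Chomicki (2003). Union-stability is the version for arbitrary families of the condition $\widehat\gamma$ of Brandt and Harrenstein (2011), and our Proposition 1 is the corresponding version of their observation that rationalizable choice functions satisfy it. Identity (2) is a form of path independence (Plott 1973), in whose study the largest set with a given choice is a standard tool (Koshevoy 1999).

## 6 Conclusion

For positive rules and a union-stable PreM constraint, the constrained operator has exactly one fixpoint made of derivable atoms, namely the answer of the stratified program. The proof takes one union and applies PreM once. Correctness and minimality of a terminating constrained iteration follow immediately. Since the argument ignores how the fixpoint was found, it also certifies any other evaluation strategy that produces only derivable atoms and stops at a fixpoint of $T_\gamma$.

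## Appendix A Discussion

Two examples mark the limits of the theorems. In both, arguments range over the natural numbers.

**Example 2 (A fixpoint outside the least model).**

```
p(1).
p(X) ← p(X).
```

Here $T(I)=I\cup\{p(1)\}$ and $L=\{p(1)\}$, and the min constraint is PreM to $T$. Both $\{p(1)\}$ and $\{p(0)\}$ are fixpoints of $T_\gamma$. Thus Theorem 1 needs the hypothesis $J\subseteq L$, and "minimal" cannot be replaced by "least" in Theorem 2.

**Example 3 (A PreM constraint that is not union-stable).**

```
p(0).
p(Y) ← p(X), Y = X+1.
```

Let $\gamma(I)=\emptyset$ for finite $I$, and $\gamma(I)=I$ for infinite $I$. The PreM equation holds for finite $I$ because both sides are empty, and for infinite $I$ because $\gamma(I)=I$. The constrained iteration stops at $\emptyset$, whereas $\gamma(L)=L$ is infinite. Hence any proof of the conclusion of Theorem 2 must use some property of the constraint beyond PreM to $T$. The original proof uses (2), and ours uses union-stability.
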